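\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sM}{\mathsf M}
\newcommand{\tran}{^\top}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\MF}{MF}

\title{Mean-Field Approximation and Sampling of Multimodal Targets\\
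with Bounded Interactions in an Unknown Rotated Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational inference (MFVI) and Gibbs sampling can handle exponentially many modes, provided that they are run in suitable coordinates. We show how to do without knowing these coordinates. We consider potentials on $\R^d$ that, in an unknown orthonormal basis, are a sum of nonconvex univariate terms, nearly quadratic outside $[-1,1]$, and an interaction with Hessian bounded by $K$ in operator norm. The full Hessian is bounded by $L$ and can be evaluated. Log-concavity, an eigengap and identifiability of the basis are not assumed.

A randomized form of relative score PCA finds, in polynomial time, every axis that carries a high barrier. For $K\ge1$, the resulting Markov chain has spectral gap at least $e^{-O(K^{6/5})}/(L^2d)$ times that of any reversible random-scan sampler that knows the basis and moves along its axes by at most four units. Under a confinement condition the comparison includes the Gibbs sampler. For bounded $K$, this gives polynomial-time sampling of Dobrushin spin systems in an unknown basis, at a cost polynomial in the barrier heights. A factor $e^{\Omega(K)}$ is unavoidable when $K\le d$. If the confinement condition holds and every axis has a barrier of height $B\gg1+K$, the method also returns a rotation whose MFVI error exceeds that of the hidden basis by $O(F^2/B^{2/3})$, where $F$ is a Frobenius-type norm of the interaction.
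\end{abstract}

\section{Introduction}

Multimodality is a central obstacle to sampling from an unnormalized density $p\propto e^{-U}$. Local Markov chains need a time exponential in the height of the barriers between modes. Methods that list the modes are of little help when there are exponentially many, as happens already for a product of double wells.

Coordinatewise methods can avoid both difficulties. A Gibbs update crosses a barrier along a coordinate axis in one step, and a mean-field approximation represents $2^d$ modes with $d$ univariate factors. Both advantages can disappear when the target is rotated.

Chen and Liu~\cite{CL} proposed to learn the rotation from the target's score. Their \emph{relative score PCA} runs mean-field variational inference (MFVI) in the eigenbasis of
\[
H=\E_{x\sim\N(0,I_d)}\big[x(\nabla\log p(x)+x)\tran\big].
\]
They prove that it finds the right basis when $p$ is exactly a rotated product and $H$ has distinct eigenvalues. Both hypotheses matter: when the factors are identical, an arbitrarily weak interaction decides the eigenvectors of $H$. This leads to the question we study: \emph{If a multimodal target is tractable in some rotated coordinate system, is it still tractable when that system is unknown?}

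We answer this for targets whose hidden coordinates interact through a term with bounded Hessian. The bound is in operator norm, so the interaction can have total size of order $d$, and the target can be nearly singular with respect to every product measure. The hidden basis is in general not identifiable. Some axes leave no trace in the target, and others are determined only up to an angle that does not shrink with $d$.

Two observations make the problem solvable. First, a high barrier along an axis forces the curvature along that axis to fluctuate. The matrix $H$ averages these fluctuations away, while a randomly weighted version of it exposes them. The axes that cannot be found in this way have low barriers, which local moves can cross. Second, the estimation error of an axis can be made small in just those directions where the target is stiff. Long jumps along the estimated axis then succeed at a rate that does not decay exponentially with the dimension or the barrier heights.

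Our results, all under Assumption~\ref{a:model} below, are the following.
\begin{enumerate}
\item We give a polynomial-time procedure, \emph{randomized score PCA}, that estimates every axis whose curvature fluctuates by more than a constant multiple of the interaction strength $K$ (Theorem~\ref{t:pca}). It uses derivatives of the score at Gaussian points.
\item When the target is confining along the hidden axes and every axis has a high barrier, the procedure yields a rotation for MFVI that is almost as good as the hidden one. The bound on the excess KL divergence decreases as the barriers grow (Theorem~\ref{t:mf}).
\item Our main result needs no condition on the barriers. We construct a Markov chain whose spectral gap is within a factor $e^{O(K^{6/5})}L^2d$ of that of every reversible random-scan sampler taking steps of length at most four along the hidden axes. Here $K\ge1$, and $L$ bounds the Hessian of $U$. For confining targets the restriction on the steps is not needed (Theorem~\ref{t:gap}). An exponential dependence on $K$ is necessary (Theorem~\ref{t:lower}).
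\end{enumerate}

Section~\ref{s:model} describes the model and earlier work. Section~\ref{s:pca} develops randomized score PCA. Sections~\ref{s:mf} and~\ref{s:sampling} give the guarantees for MFVI and for sampling, and Section~\ref{s:conc} concludes. All proofs are in the appendices.

\section{MFVI and coordinatewise sampling in a hidden basis}\label{s:model}

Let $p\propto e^{-U}$ be a probability density on $\R^d$, $d\ge2$, and let $\gamma=\N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Algorithms may evaluate $U$, $\nabla U$ and $\nabla^2U$, and use exact real arithmetic and eigendecompositions.

\subsection{Targets with bounded interactions}

\begin{assump}\label{a:model}
There are an orthonormal basis $u_1,\dots,u_d$ and $C^2$ functions $V_1,\dots,V_d,W$ with
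\[
U(x)=\sum_{i=1}^dV_i(u_i\tran x)+W(x),\qquad \|\nabla^2W(x)\|\le K,\qquad\|\nabla^2U(x)\|\le L
\]
for all $x$, where $0<K\le L$. Each $V_i''$ varies by at most $K$ on $(-\infty,-1]$, and by at most $K$ on $[1,\infty)$.
\end{assump}

Only $K$ and $L$ are known to the algorithm. Inside $[-1,1]$, the functions $V_i$ may have many wells of different depths and widths. The last condition fixes the origin and the unit of length. If the wells lie in $[-D,D]$, rescaling replaces $K$ and $L$ by $KD^2$ and $LD^2$.

Some statements also use a confinement condition.

\begin{assump}\label{a:conf}
For every $i$ and $x$, the function $\varphi(t)=U(x+tu_i)$ satisfies
\begin{equation}\label{e:conf}
\varphi'(t)-\varphi'(t')\ge t-t'\qquad\text{whenever }t-t'\ge1.
\end{equation}
\end{assump}

We measure the \emph{barrier} along $u_i$ by the local distance of $V_i$ from convexity,
\[
B_i=\sup_{I}\ \inf_{\psi\text{ convex}}\ \sup_{t\in I}|V_i(t)-\psi(t)|,
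\]
where $I$ ranges over closed intervals of length $8$. We also set
\[
K_i=\max\Big\{\sup_x|\nabla^2W(x)u_i|,\ K/\sqrt d\Big\},\qquad F^2=\sum_{i=1}^dK_i^2 .
\]
Thus $K_i\le K$. If $W(x)=x\tran Jx/2$ with $J$ symmetric, then $F^2\le\|J\|_{\mathrm F}^2+K^2$.

\subsection{The role of the coordinate system}

The MFVI error after an orthogonal transformation $R$ is
\[
\MF(R)=\inf\{\kl{q}{R\#p}:\ q\text{ a product measure}\},
\]
where $\#$ denotes the pushforward. Let $R_\star$ be the matrix with rows $u_i\tran$.

For a $p$-reversible Markov kernel $\sP$, let $\cE_\sP(f)=\frac12\E(f(X)-f(X'))^2$ with $X\sim p$ and $X'\sim\sP(X,\cdot)$, and let $\gap(\sP)=\inf_f\cE_\sP(f)/\Var_pf$. An \emph{oracle sampler} is a kernel $\sP_\star=d^{-1}\sum_i\sP_i$ in which each $\sP_i$ is $p$-reversible and moves only along $u_i$. Examples are the Gibbs sampler and Metropolis-within-Gibbs in the hidden basis.

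Gaussian integration by parts gives $H=I_d-\E_\gamma\nabla^2U$. Relative score PCA therefore sees only the average curvature, which can be misleading for both tasks.

\begin{prop}\label{p:example}
Let $d$ be even and $\sigma\le c$. There is a target satisfying Assumptions~\ref{a:model} and~\ref{a:conf}, with $K=F=1$, $L\le C\sigma^{-4}$ and all $B_i\ge c\sigma^{-2}$, for which $H$ has distinct eigenvalues and the following holds. In the hidden basis, the MFVI error is at most $C$ and the Gibbs sampler has gap at least $1/(2d)$. In the eigenbasis of $H$, the MFVI error is at least $cd$ and the Gibbs sampler has gap at most $e^{-c/\sigma^2}$.
\end{prop}
The proof is in Appendix~\ref{x:example}.

\subsection{Related work}

\paragraph{Rotations for MFVI}
The closest work is~\cite{CL}. Its exact-recovery result is the case $W=0$ with distinct eigenvalues. It also suggests higher-order Hermite probes, and shows that they are exact for orthogonally decomposable tensors with distinct squared weights. Sheng, Wu and Gonz\'alez-Sanz~\cite{SWG} show that MFVI can collapse onto one mode. They optimize a rotation jointly with the product measure, using a local method without a global guarantee.

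\paragraph{Sampling from multimodal targets}
Guarantees for Langevin and proximal samplers depend on isoperimetric constants~\cite{CCSW}, which here can be exponential in $\max_iB_i$. Simulated tempering has polynomial guarantees for mixtures of polynomially many translates of a strongly log-concave density~\cite{GLR}, and can be slow when modes have different shapes~\cite{WSH}. General smooth targets need exponentially many queries~\cite{GLR,HZ}, and our lower bound uses the same device of hiding a mode. Long mode-jumping proposals are a classical idea~\cite{TH}. Rapid mixing results for spin systems, such as~\cite{Wu,EKZ}, allow exponentially many modes but take the coordinates as given. We know of no earlier polynomial-time guarantee for interacting multimodal coordinates in an unknown basis.

\paragraph{Recovering ridge directions}
Fornasier, Vyb\'iral and Daubechies~\cite{FVD} identify sums of ridge functions from sampled Hessians. Our initialization uses an idea from robust tensor decomposition~\cite{MSS,SS}: truncate the large singular values, contract with a Gaussian vector, and wait for one coefficient to be unusually large. What we need in addition is a weighted error bound that holds across widely different scales. The mixing proof is in the spirit of Markov chain decomposition~\cite{MR}, and uses a spectral gap criterion of Helffer as presented by Ledoux~\cite{Led}.

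\section{Direction selection via randomized score PCA}\label{s:pca}

\subsection{Barriers and curvature fluctuations}

For $\xi\sim\N(0,1)$, define
\[
h_i=\E V_i''(\xi),\qquad\lambda_i^2=\Var V_i''(\xi),\qquad D_{ij}^2=\lambda_i^2+\lambda_j^2+(h_i-h_j)^2 .
\]
For $i\ne j$, $D_{ij}$ is the $L^2(\gamma)$ distance between $V_i''(u_i\tran x)$ and $V_j''(u_j\tran x)$, because the hidden coordinates are independent under $\gamma$. Relative score PCA distinguishes two axes through $|h_i-h_j|$ only. The distance $D_{ij}$ is large as soon as one of them carries a barrier, even if $V_i=V_j$.

\begin{lem}\label{l:barrier}
Under Assumption~\ref{a:model}, there is an absolute constant $C_1$ such that $B_i\ge C_1(1+K)$ implies
\[
\lambda_i\ge\max(cB_i,\,1+K)\qquad\text{and}\qquad|h_i|\le C\lambda_i^{4/3}.
\]
\end{lem}
The proof is in Appendix~\ref{x:barrier}.

\subsection{Randomized score PCA}

Let $G_k=\nabla^2U(x_k)$ for independent $x_1,\dots,x_N\sim\gamma$. Each $u_i$ is, up to an error $K$, an eigenvector of every $G_k$. We search for its vector of eigenvalues. For $z\in\R^N$, let $\sd(z)$ be the standard deviation of its entries (with divisor $N$), and put
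\[
S(z)=\frac1N\sum_{k=1}^N(G_k-z_kI_d)^2,\qquad\rho(z)=\lambda_{\min}(S(z))^{1/2}.
\]
Algorithm~\ref{alg:pca} proposes a vector $z$ from a randomly weighted Hessian, tests it with $\rho$, and improves it by alternating least squares.

\begin{algorithm}[ht]
\caption{Randomized score PCA}\label{alg:pca}
\begin{algorithmic}
\REQUIRE Bounds $K,L$; failure probability $\delta\in(0,1)$
\STATE Compute $G_1,\dots,G_N$, with $N=\lceil C(L/K)^4\log(2d/\delta)\rceil$, and their mean $\bar G$
\STATE Set $A_k=G_k-\bar G$ and $S=N^{-1}\sum_kA_k^2$
\FOR{$\lceil Cd^4\log(2d/\delta)\rceil$ independent trials}
\STATE Choose an eigenvalue $s$ of $S^{1/2}$ and an eigenvalue $h$ of $\bar G$, independently and uniformly
\STATE Let $\Pi$ be the spectral projection of $S^{1/2}$ onto $[0,1.1s]$, and draw $g\sim\N(0,I_N)$
\STATE Let $\theta$ be a unit eigenvector for the largest eigenvalue of $Z=N^{-1/2}\sum_kg_k\Pi A_k\Pi$
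\STATE Set $z_k=h+\theta\tran A_k\theta$ for $1\le k\le N$
\IF{$\rho(z)+K\le\sd(z)/400$}
\FOR{$\lceil\log_2(dL/K)\rceil+1$ rounds}
\STATE Let $\theta$ be a unit eigenvector for the smallest eigenvalue of $S(z)$; set $z_k=\theta\tran G_k\theta$
\ENDFOR
\STATE Store $(\theta,\sd(z))$, unless $|\theta\tran\theta'|>1/2$ for a stored direction $\theta'$
\ENDIF
\ENDFOR
\RETURN The stored pairs
\end{algorithmic}
\end{algorithm}

\begin{thm}[Weighted recovery]\label{t:pca}
Under Assumption~\ref{a:model}, there is an absolute constant $C_0$ such that the following holds with probability at least $1-\delta$. The output of Algorithm~\ref{alg:pca} can be written as $(\theta^{(i)},\hat\lambda_i)_{i\in\cI}$, where $\cI\subset\{1,\dots,d\}$ contains every $i$ with $\lambda_i\ge C_0K$. For all $i\in\cI$,
\begin{equation}\label{e:weighted}
|u_i\tran\theta^{(i)}|\ge0.99,\qquad\sum_{j\ne i}D_{ij}^2\,(u_j\tran\theta^{(i)})^2\le400K_i^2,\qquad\frac{\lambda_i}2\le\hat\lambda_i\le2\lambda_i .
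\end{equation}
\end{thm}
The proof is in Appendix~\ref{x:pca}.

The threshold $C_0K$ involves neither $d$ nor the other coordinates. The weights in~\eqref{e:weighted} are essential for sampling. An unweighted error of order $K/\lambda_i$ could point along an axis with very narrow wells, and long jumps along $\theta^{(i)}$ would then almost always be rejected.

\section{Mean-field guarantee}\label{s:mf}

If every axis has a high barrier, Algorithm~\ref{alg:pca} returns $d$ directions. Let $\widehat R$ be an orthogonal matrix whose rows $w_i\tran$ minimize $\sum_i\hat\lambda_i^2|w_i-\theta^{(i)}|^2$. This is a Procrustes problem, solved by one singular value decomposition.

\begin{thm}[Rotation for multimodal MFVI]\label{t:mf}
Suppose that Assumptions~\ref{a:model} and~\ref{a:conf} hold and that $B=\min_iB_i\ge C(1+K)$. With probability at least $1-\delta$,
\[
\MF(\widehat R)\le\MF(R_\star)+\frac{CF^2}{B^{2/3}} .
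\]
\end{thm}
The proof is in Appendix~\ref{x:mf}.

The coefficient of $\MF(R_\star)$ is one, and the excess does not depend on $L$. It is at most $CK^2B^{-2/3}$ per coordinate, and it is dimension-free when $F$ is bounded. For the target of Proposition~\ref{p:example} it is $O(\sigma^{4/3})$, while relative score PCA has error of order $d$. The theorem concerns the choice of rotation. It does not address the cost of solving the nonconvex MFVI problem afterwards.

\section{Sampling guarantee}\label{s:sampling}

An interaction leaves a mean-field bias even in the hidden basis. We now use the learned directions to sample without this bias, and we drop the requirement that all barriers be high.

\subsection{Comparison with oracle samplers}

Define $\widehat\sP=(\sQ+\sM)/2$ from two $p$-reversible kernels.
\begin{itemize}
\item The \emph{local move} $\sQ$ is the proximal sampler~\cite{LST,CCSW} with step $\eta=1/(2Ld)$. From $x$, it draws $y\sim\N(x,\eta I_d)$, and then draws $x'$ from the density proportional to $p(x')e^{-|x'-y|^2/(2\eta)}$.
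\item The \emph{jump} $\sM$ selects each stored direction $\theta$ with probability $1/d$, and otherwise stays put. It proposes $x'=x+s\theta$ with $s$ uniform on $[-16,16]$, and accepts with probability $\min(1,p(x')/p(x))$.
\end{itemize}

\begin{thm}[Main comparison]\label{t:gap}
Suppose that Assumption~\ref{a:model} holds with $K\ge1$. With probability at least $1-\delta$ over Algorithm~\ref{alg:pca},
\[
\gap(\widehat\sP)\ \ge\ \frac{e^{-CK^{6/5}}}{L^2d}\,\gap(\sP_\star)
\]
for every oracle sampler $\sP_\star$ whose steps have length at most $4$. If Assumption~\ref{a:conf} also holds, the inequality holds for every oracle sampler, including the Gibbs sampler in the hidden basis.
\end{thm}
The proof is in Appendix~\ref{x:gap}.

The main difficulty is that a jump along $\theta^{(i)}$ displaces all the other hidden coordinates, and these are themselves multimodal. We condition on noisy observations of them, with a noise level adapted to each $V_j$. The conditional law of these coordinates then behaves like a Gaussian. Inequality~\eqref{e:weighted} shows that it overlaps its displaced copy by an amount that does not depend on $d$ or $L$.

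\subsection{Polynomial-time sampling}

Let $\sP_{\rm Gibbs}$ be the Gibbs sampler in the hidden basis. Let $v_\star$ be the supremum of the conditional variances of $p$ on lines parallel to the hidden axes. Assumption~\ref{a:conf} gives $v_\star\le C$ (Lemma~\ref{l:line}). Define $\Gamma_{ij}=\sup_x|u_i\tran\nabla^2W(x)u_j|$ for $i\ne j$, and $\Gamma_{ii}=0$.

\begin{cor}\label{c:time}
Suppose that Assumptions~\ref{a:model} and~\ref{a:conf} hold with $K\ge1$, and that $M_2=\E_p|X|^2<\infty$. Start $\widehat\sP$ from $\N(-\nabla U(0)/L,\,I_d/L)$, and let $\varepsilon\in(0,1)$. With probability at least $1-\delta$ over Algorithm~\ref{alg:pca}, the chain is within $\varepsilon$ of $p$ in total variation after
\[
\frac{e^{CK^{6/5}}L^2d}{\gap(\sP_{\rm Gibbs})}\Big(d\log L+LM_2+\log\frac2\varepsilon\Big)
\]
steps. Each step has expected cost polynomial in $d$, $L$ and $M_2$. Under the Dobrushin condition $v_\star\|\Gamma\|\le1/2$, we have $\gap(\sP_{\rm Gibbs})\ge1/(2d)$.
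\end{cor}
The proof is in Appendix~\ref{x:time}.

The barrier heights enter this bound only through $L$. Under the Dobrushin condition the total cost is polynomial in $d$, $L$, $M_2$ and $\log(1/(\varepsilon\delta))$, as long as $K=O((\log d)^{5/6})$.

\subsection{Dependence on the interaction strength}

Rapid mixing in some hidden basis is not sufficient by itself.

\begin{thm}[Lower bound]\label{t:lower}
Let $C\le K\le d$. Consider the targets that satisfy Assumptions~\ref{a:model} and~\ref{a:conf} with $L=K$, $M_2\le d$ and $\gap(\sP_{\rm Gibbs})\ge c/d$. Any randomized algorithm that evaluates $(U,\nabla U,\nabla^2U)$ at no more than $e^{cK}$ points has total variation error at least $1/4$ on one of these targets.
\end{thm}
The proof is in Appendix~\ref{x:lower}. Not knowing the basis thus has a superpolynomial cost once $K/\log d\to\infty$.

\section{Conclusions}\label{s:conc}

For targets with bounded interactions, derivatives of the score reveal the directions in which local moves fail. They do so accurately enough to match coordinatewise sampling in the hidden basis up to polynomial factors. When all barriers are high and the target is confining, they also give an accurate rotation for MFVI.

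The exponent of $K$ in the optimal overhead lies between $1$ and $6/5$, and we have not determined it. We have not optimized the polynomial factors or tested the method numerically. Nonorthogonal hidden coordinates, and wells whose location and scale are unknown, are not covered.

\appendix

\section*{Appendices}

The algorithms are equivariant under orthogonal maps. In Appendices~\ref{x:A}--\ref{x:C} we therefore take $u_1,\dots,u_d$ to be the standard basis. The assumptions are unchanged when some $u_i$ is replaced by $-u_i$, so in applying Theorem~\ref{t:pca} we take $u_i\tran\theta^{(i)}>0$.

We use three standard facts about the Poincar\'e constant~\cite{BGL,PW}. It is at most $1/\alpha$ for an $\alpha$-strongly convex potential. It is at most $\ell^2/\pi^2$ for a convex potential on an interval of length $\ell$. Adding a function bounded by $b$ to the potential multiplies it by at most $e^{2b}$.

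\section{Proofs for Section~\ref{s:pca}}\label{x:A}

\subsection{Proof of Lemma~\ref{l:barrier}}\label{x:barrier}

Drop the index $i$. Each of the half-lines $t\ge1$ and $t\le-1$ has Gaussian mass at least $c$, so it contains a point where $|V''-h|\le C\lambda$. The Gaussian density is bounded below on $[-1,1]$. Hence, for every coordinate,
\begin{equation}\label{e:local}
|V''(t)-h|\le C(\lambda+K)\quad(|t|\ge1),\qquad\int_{-1}^1(V''-h)^2\le C\lambda^2 .
\end{equation}
We also have $h\ge-C(\lambda+K)$. Otherwise $\partial_i^2U\le-K$ for $x_i\ge1$, and $e^{-U}$ is not integrable. The negative part of $V''$ therefore has integral at most $C(\lambda+K)$ over any interval of length $8$. Integrating twice gives $B\le C(\lambda+K)$. For $C_1$ large, this proves the lower bound on $\lambda$, and hence $h\ge-C\lambda^{4/3}$.

Let $\ell=\lambda^{-2/3}\le1$, let $v(t)=V(t)-ht^2/2$, and let $v_\ell(t)$ be the average of $v$ over $[t-\ell,t+\ell]$. By~\eqref{e:local} and Cauchy--Schwarz, $\int_{t-\ell}^{t+\ell}|v''|\le C\lambda\ell^{1/2}$. So
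\[
|v-v_\ell|\le C\lambda\ell^{3/2}=C,\qquad|v_\ell''|\le C\lambda\ell^{-1/2}=C\lambda^{4/3}.
\]
If $h$ exceeded the last bound, $V$ would be within $C$ of the convex function $v_\ell+ht^2/2$. This contradicts $B\ge C_1$ for $C_1$ large.\qed

\subsection{Proof of Theorem~\ref{t:pca}}\label{x:pca}

For sequences of $N$ numbers or vectors, write $\langle a,b\rangle_N=N^{-1}\sum_ka_k\tran b_k$, with norm $\|\cdot\|_N$. Let $v_j=(V_j''(x_{k,j}))_{k\le N}$, let $\hat h_j$ be its mean, and let $\zeta_j=v_j-\hat h_j$. The coordinates of $x_k$ are independent and $|V_j''|\le2L$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{e:emp}
|\hat h_j-h_j|\le K,\qquad|\langle\zeta_j,\zeta_l\rangle_N-\lambda_j^2\mathbf 1_{j=l}|\le K^2\qquad\text{for all }j,l.
\end{equation}
Fix such a sample. In particular $|\|\zeta_j\|_N-\lambda_j|\le K$.

For a unit vector $\theta$, put $e(\theta)=\|(\nabla^2W(x_k)\theta)_k\|_N\le K$. Since $G_k-\nabla^2W(x_k)$ is diagonal,
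\begin{equation}\label{e:dist}
\Big|(\theta\tran S(z)\theta)^{1/2}-\Big(\sum_j\theta_j^2\|v_j-z\|_N^2\Big)^{1/2}\Big|\le e(\theta).
\end{equation}
Consequently $|\rho(z)-\min_j\|v_j-z\|_N|\le K$.

\paragraph{Every accepted trial is accurate.}
Suppose that $z$ passes the test. Let $i$ minimize $r=\|v_i-z\|_N$, and put $\lambda=\|\zeta_i\|_N$. Both $r$ and $K$ are at most $\sd(z)/400$, and $\sd(z)\le\lambda+r$. Hence $r,K\le\lambda/399$. For $j\ne i$, let $\hat D_j=\|v_j-v_i\|_N$. By~\eqref{e:emp},
\[
\hat D_j^2\ge(\hat h_i-\hat h_j)^2+\lambda^2+\|\zeta_j\|_N^2-2K^2 .
\]
It follows that $\hat D_j\ge0.99\lambda$ and $D_{ij}\le\hat D_j+4K\le2\hat D_j$.

Consider a round that starts with $r=\|v_i-z\|_N\le\lambda/100$. Let $\theta$ be the new direction, and set
\[
T^2=\sum_{j\ne i}\theta_j^2\hat D_j^2,\qquad\beta^2=\sum_{j\ne i}\theta_j^2\le\frac{T^2}{(0.99\lambda)^2}.
\]
Then $e(\theta)\le K_i+K\beta\le K_i+T/100$, and $\|v_j-z\|_N\ge0.98\hat D_j$ for $j\neq i$. Comparing the minimizer $\theta$ with $u_i$ in~\eqref{e:dist} gives
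\[
0.98T-K_i-T/100\le r+K_i,\qquad\text{so}\qquad T\le2(r+2K_i)\le\lambda/30 .
\]
The new vector $z'$ satisfies $z'-v_i=\sum_{j\ne i}\theta_j^2(v_j-v_i)+(\theta\tran\nabla^2W(x_k)\theta)_k$. Therefore
\[
\|z'-v_i\|_N\le\frac{T^2}{0.99\lambda}+K_i+\frac T{100}\le K_i+\frac T8\le\frac r4+\frac32K_i .
\]
So the condition $r\le\lambda/100$ persists, and after $m$ rounds $r\le2K_i+4^{-m}L$. Before the last round $r\le3K_i$, and the final direction has $T\le10K_i$ and $\beta\le0.03$. Also $|\sd(z)-\lambda|\le\lambda/100$. This proves~\eqref{e:weighted} for the trial.

Two such directions have inner product above $1/2$ in absolute value exactly when they belong to the same index. The algorithm thus keeps one pair for each index that it finds.

\paragraph{Every axis with $\lambda_i\ge C_0K$ is found.}
Fix such an $i$. Write $u=u_i$, $\lambda=\|\zeta_i\|_N$ and $\hat\zeta=\zeta_i/\lambda$. The constants $C$ below do not depend on $C_0$, provided that $C_0$ is large.

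Define $\cA\theta=(A_k\theta)_{k\le N}$, so that $\cA^*\cA=S$. Centering does not increase second moments. Hence $\cA$ is within $K$, in operator norm, of the map $\theta\mapsto(\sum_j\theta_j\zeta_{j,k}u_j)_k$, whose singular values are the $\|\zeta_j\|_N$. Similarly, $\bar G$ is within $K$ of $\mathrm{diag}(\hat h_j)$. By Weyl's inequality, a trial has $|s-\lambda|\le K$ and $|h-\hat h_i|\le K$ with probability at least $d^{-2}$. Assume this, and let $\tau=1.1s\in[1.09\lambda,1.11\lambda]$.

Put $y=(\hat\zeta_ku)_k$ and $A_\circ=N^{-1}\sum_k\hat\zeta_kA_k$. By~\eqref{e:emp} and Cauchy--Schwarz,
\[
\|A_\circ-\lambda uu\tran\|\le2K,\qquad\|\cA u-\lambda y\|_N\le K,\qquad|\cA^*y-\lambda u|=|A_\circ u-\lambda u|\le2K .
\]
Let $\Pi'$ project onto the left singular vectors of $\cA$ with singular value above $\tau$. Set $a=|(I-\Pi)u|$ and $b=\|\Pi'y\|_N$. Since $\Pi'\cA=\cA(I-\Pi)$,
\[
\tau a\le\|\cA(I-\Pi)u\|_N\le\lambda b+K,\qquad\tau b\le|(I-\Pi)\cA^*y|\le\lambda a+2K .
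\]
Adding gives $a+b\le CK/\lambda$. Consequently
\begin{equation}\label{e:trunc}
\|\cA\Pi u-\lambda y\|_N\le CK,\qquad\|\Pi A_\circ\Pi-\lambda uu\tran\|\le CK .
\end{equation}

Decompose $g=g_0\hat\zeta/\sqrt N+g'$, where $g_0\sim\N(0,1)$ is independent of $g'\perp\hat\zeta$. Then $Z=g_0\Pi A_\circ\Pi+Z'$, where $Z'=N^{-1/2}\sum_kg_k'\Pi A_k\Pi$. We have $\E Z'^2\preceq\E Z^2\preceq\Pi S\Pi\preceq\tau^2I_d$. A centered symmetric Gaussian matrix with this variance bound satisfies $\Pr(\|Z'\|\ge t)\le2de^{-t^2/(2\tau^2)}$~\cite[Theorem 4.1.1]{Tr}. Moreover, $g'\perp\hat\zeta$ and~\eqref{e:trunc} give $\E|Z'u|^2\le\|\cA\Pi u-\lambda y\|_N^2\le CK^2$. So, with probability at least $1/2$,
\[
\|Z'\|\le1.11\lambda\sqrt{2\log(8d)}\qquad\text{and}\qquad|Z'u|\le CK .
\]
Independently, $g_0\ge1.3\sqrt{2\log(8d)}$ with probability at least $cd^{-2}$.

On these events, $Z/(g_0\lambda)$ is within $CK/\lambda$ of
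\[
uu\tran+(I-uu\tran)\frac{Z'}{g_0\lambda}(I-uu\tran).
\]
This matrix has top eigenvector $u$, with eigenvalue $1$ and eigengap at least $0.14$. By the Davis--Kahan inequality, the top eigenvector $\theta$ of $Z$ has $\beta=(\sum_{j\ne i}\theta_j^2)^{1/2}\le CK/\lambda$. Its eigenvalue is positive, so $\theta=\Pi\theta$ and $(\sum_j\theta_j^2\|\zeta_j\|_N^2)^{1/2}\le\tau+K$. The proposed $z$ therefore satisfies
\[
\|z-v_i\|_N\le2K+\Big\|\sum_{j\ne i}\theta_j^2(\zeta_j-\zeta_i)\Big\|_N\le2K+\beta(\tau+K)+\beta^2\lambda\le CK .
\]
Thus $\rho(z)\le CK$ and $\sd(z)\ge\lambda-CK$. For $C_0$ large, the trial passes the test and $v_i$ is the point nearest to $z$.

Each trial hence finds $i$ with probability at least $cd^{-4}$. A union bound over $i$ completes the proof.\qed

\section{Proof of Theorem~\ref{t:mf}}\label{x:mf}

We need a form of Hardy's inequality. If $\varphi'\ge1$ on an interval and $g$ vanishes at its left endpoint, integration by parts gives $\int g^2e^{-\varphi}\le\int g^2\varphi'e^{-\varphi}\le2\int gg'e^{-\varphi}$. Hence
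\begin{equation}\label{e:hardy}
\int g^2e^{-\varphi}\le4\int g'^2e^{-\varphi}.
\end{equation}
This extends to half-lines by monotone convergence, and to $\varphi'\le-1$ by reflection.

\begin{lem}\label{l:line}
Let $\varphi\in C^1(\R)$ satisfy~\eqref{e:conf}, and let $\nu\propto e^{-\varphi}$. Then $\nu$ has exponential tails, and its second and fourth central moments are at most $C$. There is an interval $I$ of length $4$ such that, for all bounded $f\in C^1$,
\[
\Var_\nu f\le8\int f'^2\rd\nu+9\inf_{b\in\R}\int_I(f-b)^2\rd\nu .
\]
\end{lem}
\begin{proof}
Choose $t_0$ with $\varphi'(t_0)=0$, and let $I=[t_0-2,t_0+2]$. Then $\varphi'\ge1$ to the right of $t_0+1$, and $\varphi'\le-1$ to the left of $t_0-1$. Monotonicity gives $\nu(t_0\pm2)\le1$, so $\nu(t)\le e^{2-|t-t_0|}$ outside $I$. This bounds the tails and moments. For the last claim, apply~\eqref{e:hardy} to $(f-b)\chi$, where $\chi$ is $1$-Lipschitz, vanishes on $[t_0-1,t_0+1]$ and equals one outside $I$.
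\end{proof}

By Lemma~\ref{l:barrier}, we have $\cI=\{1,\dots,d\}$ on the event of Theorem~\ref{t:pca}. Let $t_i=|w_i-u_i|^2$. The basis $(u_i)$ is feasible in the Procrustes problem, and $D_{ij}\ge\lambda_i$. Thus
\begin{equation}\label{e:proc}
\sum_i\lambda_i^2t_i\le C\sum_i\lambda_i^2|\theta^{(i)}-u_i|^2\le CF^2 .
\end{equation}

Take a product measure whose divergence from $p$ is close to $\MF(R_\star)$. After conditioning on a large box, we may assume that it has compact support. Optimize each factor once, in turn. This does not increase the divergence, and it yields a product $q$ with $q_i\propto e^{-\varphi_i}$, where $\varphi_i$ is an average of restrictions of $U$ to lines parallel to $u_i$. In particular, $\varphi_i$ satisfies~\eqref{e:conf}, and $|\varphi_i''-V_i''|\le K$.

Write a sample from $q$ as $m+y$ with $\E y=0$, and put $O=\widehat R\tran$. The law of $m+Oy$ has the same entropy as $q$, and $\widehat R$ maps it to a product measure. It suffices to show that
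\begin{equation}\label{e:goal}
\E U(m+Oy)-\E U(m+y)\le CF^2B^{-2/3}.
\end{equation}
The $i$th row and the $i$th column of $O-I$ both have squared norm $2-2O_{ii}=t_i$.

\paragraph{The interaction.}
The map $\nabla W$ is $K_j$-Lipschitz in $y_j$, so $|\E[y_j\nabla W(m+y)]|\le K_j\Var y_j\le CK_j$. By Taylor's formula,~\eqref{e:proc} and $\lambda_j\ge cB$,
\[
\E W(m+Oy)-\E W(m+y)\le C\sum_jK_j\sqrt{t_j}+CK\sum_jt_j\le CF^2/B .
\]

\paragraph{The univariate terms.}
Fix $i$, and let $Q=\|q_i\|_\infty$. For $b\in[1/2,1]$ and $r\in\R$, Lemma~\ref{l:barrier} and~\eqref{e:local} give
\[
\big(\E V_i''(r+by_i)^2\big)^{1/2}\le C(\lambda_i^{4/3}+\lambda_iQ^{1/2}).
\]
On the other hand, $Q^2\le(\int|q_i'|)^2\le\E_{q_i}\varphi_i'^2=\E_{q_i}\varphi_i''\le C(\lambda_i^{4/3}+\lambda_iQ^{1/2})$. Hence $Q\le C\lambda_i^{2/3}$, and
\begin{equation}\label{e:curv}
\big(\E V_i''(r+by_i)^2\big)^{1/2}\le C\lambda_i^{4/3}.
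\end{equation}

Write $(Oy)_i=y_i+\Delta$ with $\Delta=n-t_iy_i/2$. Here $n=\sum_{j\ne i}O_{ij}y_j$ is centered, independent of $y_i$, and has variance at most $Ct_i$. The first-order term in the expansion of $\E V_i(m_i+y_i+\Delta)$ is $-\frac12t_i\E[y_iV_i'(m_i+y_i)]$. Since $\E[y_i\varphi_i'(m_i+y_i)]=1$, it is at most $C(1+K)t_i$.

If $t_i\le1$, the remainder is at most
\[
\int_0^1\E\Big[\big|V_i''\big(m_i+sn+(1-st_i/2)y_i\big)\big|\,(2n^2+t_i^2y_i^2)\Big]\rd s\le C\lambda_i^{4/3}t_i ,
\]
where we conditioned on $n$ and used~\eqref{e:curv} and $\E y_i^4\le C$. If $t_i>1$, then~\eqref{e:local} bounds the remainder pointwise by $C\lambda_i^{4/3}(1+\Delta^2)$, which gives the same estimate.

Finally, $\sum_i\lambda_i^{4/3}t_i\le CB^{-2/3}\sum_i\lambda_i^2t_i$, so~\eqref{e:proc} proves~\eqref{e:goal}.\qed

\section{Proofs of the sampling guarantees}\label{x:C}

\subsection{Nearly Gaussian measures}

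Let $\mathcal G$ be the class of probability densities on $\R^n$ with a $C^2$ potential of bounded Hessian and of the form
\[
\Phi(w)=\tfrac12|w|^2+\sum_jv_j(w_j)+G(w),\qquad\|\nabla^2G\|\le\epsilon_0,\qquad\sup_{j,t}\int_t^{t+1}(v_j'')^2\le\epsilon_0^2,
\]
where $\epsilon_0=1/100$. Linear terms can be absorbed in $G$. The class is thus closed under translations and under convex combinations of potentials.

\begin{lem}\label{l:G}
Every $\mu\in\mathcal G$ has Poincar\'e constant at most $4$. For every $j$ and every function $\psi$ on $\R$, we have $\E_\mu\psi(w_j)^2\le C\sup_t\int_t^{t+1}\psi^2$.
\end{lem}
\begin{proof}
The moving average of $v_j$ over centered unit intervals is within $\epsilon_0$ of $v_j$, and its second derivative is at most $\epsilon_0$ in absolute value. So the conditional potential of $w_j$ given the other coordinates is within $\epsilon_0$ of a function with second derivative in $[1-2\epsilon_0,1+2\epsilon_0]$. The conditional density is therefore at most $Ce^{-(t-t_0)^2/4}$ for some $t_0$, which proves the second claim. Its Poincar\'e constant is at most $2$.

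For the first claim we follow~\cite{Led}. The integrated Bochner criterion~\cite{BGL} states that the Poincar\'e constant is at most $1/\alpha$ if and only if
\[
\E_\mu\big[\|\nabla^2f\|_{\rm F}^2+\nabla f\tran\nabla^2\Phi\,\nabla f\big]\ge\alpha\,\E_\mu|\nabla f|^2\qquad\text{for all }f\in C_c^\infty .
\]
The off-diagonal part of $\nabla^2\Phi$ has norm at most $2\epsilon_0$. The left side is thus at least
\[
\sum_j\E_\mu\big[(\partial_j^2f)^2+\partial_j^2\Phi\,(\partial_jf)^2\big]-2\epsilon_0\E_\mu|\nabla f|^2\ge\big(\tfrac12-2\epsilon_0\big)\E_\mu|\nabla f|^2,
\]
by the same criterion applied to the one-dimensional conditionals.
\end{proof}

\subsection{Simulating an update along one hidden axis}

Assume $K\ge1$, and work on the event of Theorem~\ref{t:pca}. Consider the windows $I_k=[4k-4,4k+4]$, $k\in\mathbb Z$. Every interval of length $4$ lies in one of them, and almost every point lies in two. Define
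\begin{align*}
\cV_i(f)&=\sum_k\inf_{b(\cdot)}\int_{\{x_i\in I_k\}}\big(f(x)-b(x_{-i})\big)^2p(x)\rd x,\\
\cJ_i(f)&=\int\!\!\int_{-16}^{16}\big(f(x+s\theta^{(i)})-f(x)\big)^2\min\{p(x),p(x+s\theta^{(i)})\}\rd s\rd x,
\end{align*}
with $\cJ_i=0$ for $i\notin\cI$. Note that $\cE_\sM=(64d)^{-1}\sum_i\cJ_i$.

\begin{prop}\label{p:axis}
For every $i$ and every bounded $C^1$ function $f$ with bounded gradient,
\[
\cV_i(f)\le e^{CK^{6/5}}L\,\big(\E_p|\nabla f|^2+\cJ_i(f)\big).
\]
\end{prop}
\begin{proof}
Let $C_2$ be a large absolute constant. Suppose first that $B_i\le C_2K^{6/5}$. On each window of each line parallel to $u_i$, the potential $U$ is then within $CK^{6/5}$ of a convex function. The one-dimensional Poincar\'e inequality gives $\cV_i(f)\le e^{CK^{6/5}}\E_p(\partial_if)^2$.

Now let $B_i>C_2K^{6/5}$. Lemma~\ref{l:barrier} gives $\lambda_i\ge K^{6/5}$, $|h_i|\le C\lambda_i^{4/3}$ and $i\in\cI$. Write points as $x=(a,z)$ with $a=x_i$ and $z=x_{-i}$, and write $\theta^{(i)}=\theta^{(i)}_i\,(1,e)$ with $e\in\R^{d-1}$. For $j\ne i$ set
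\[
m_j=C_3\big(|h_j|+(\lambda_j+K)^{4/3}\big),
\]
with $C_3$ a large absolute constant. Since $D_{ij}\ge\lambda_i\ge K\ge1$, we have $m_j\le CD_{ij}^{4/3}\le CD_{ij}^2\lambda_i^{-2/3}$. By~\eqref{e:weighted},
\begin{equation}\label{e:shift}
\sum_{j\ne i}m_je_j^2\le CK^2\lambda_i^{-2/3}\le CK^{6/5}.
\end{equation}

\emph{Step 1: localization.} Let $X\sim p$, and let $Y_j=X_j+m_j^{-1/2}\xi_j$ for $j\ne i$, with independent standard Gaussian $\xi_j$. Given $X_{-i}$, the vector $Y$ is independent of $X_i$. Conditioning on $Y$ in place of $X_{-i}$ can thus only increase the expected conditional variance:
\begin{equation}\label{e:loc}
\cV_i(f)\le\sum_k\int\Var_{\mu^{y,k}}(f)\ \Pr(Y\in\mathrm dy,\,X_i\in I_k),
\end{equation}
where $\mu^{y,k}$ is the law of $X$ given $Y=y$ and $X_i\in I_k$. Fix $y$ and $k$, and write $\mu=\mu^{y,k}$ as $\mu(a,z)=\pi(a)\mu_a(z)$.

The slice $\mu_a$ has potential $U(a,z)+\frac12\sum_jm_j(z_j-y_j)^2$. In the variables $w_j=\sqrt{m_j}z_j$ it belongs to $\mathcal G$. Indeed, the rescaled interaction has Hessian at most $K/\min_jm_j\le\epsilon_0$. For $v_j(w)=V_j(w/\sqrt{m_j})$, inequality~\eqref{e:local} gives
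\[
\int_t^{t+1}(v_j'')^2\le\frac{2h_j^2}{m_j^2}+\frac{C(\lambda_j+K)^2}{m_j^{3/2}}\le\epsilon_0^2 .
\]
Since $m_j\ge1$, the slice also has Poincar\'e constant at most $4$ in the variable $z$. Put $\bar f(a)=\E_{\mu_a}f(a,\cdot)$ and $v(a)=\Var_{\mu_a}f(a,\cdot)$. Then
\begin{equation}\label{e:split}
\Var_\mu f=\E_\pi v+\Var_\pi\bar f,\qquad\E_\pi v\le4\E_\mu|\nabla f|^2 .
\end{equation}

\emph{Step 2: overlap of displaced slices.} We claim that, for all $a,b\in I_k$,
\begin{equation}\label{e:overlap}
\int\min\{\mu_a(z),\ \mu_b(z+(b-a)e)\}\rd z\ge\omega:=e^{-CK^{6/5}}.
\end{equation}
In the variables $w$, call these two measures $\nu_0$ and $\nu_1$. Their potentials are $\Phi_a(w)$ and $\Phi_b(w+\Delta)$, where $\Delta_j=(b-a)\sqrt{m_j}e_j$. Let $\psi(w)=\Phi_b(w+\Delta)-\Phi_a(w)$ and $\nu_s\propto\nu_0e^{-s\psi}$. Then $\nu_s\in\mathcal G$ for $0\le s\le1$.

The quadratic term contributes $\Delta$ to $\nabla\psi$. The interaction contributes a vector of norm at most $\epsilon_0|\Delta|+8K/\min_j\sqrt{m_j}$. For the univariate terms, Lemma~\ref{l:G} gives
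\[
\E_{\nu_s}\big(v_j'(w_j+\Delta_j)-v_j'(w_j)\big)^2\le\Delta_j^2\int_0^1\E_{\nu_s}v_j''(w_j+t\Delta_j)^2\rd t\le C\Delta_j^2 .
\]
By~\eqref{e:shift}, $\E_{\nu_s}|\nabla\psi|^2\le C|\Delta|^2+CK^{2/3}\le CK^{6/5}$. Taylor's formula for $s\mapsto\log\E_{\nu_0}e^{-s\psi}$ and the Poincar\'e inequality now yield
\[
\kl{\nu_0}{\nu_1}=\int_0^1(1-s)\Var_{\nu_s}\psi\rd s\le CK^{6/5}.
\]
The claim follows from the inequality $\int\min(\nu_0,\nu_1)\ge\frac12e^{-\kl{\nu_0}{\nu_1}}$~\cite[Lemma 2.6]{Tsy}.

\emph{Step 3: the marginal on the window.} The slices have Gaussian tails, so we may differentiate under the integral:
\[
\bar f'=\E_{\mu_a}\partial_if-\Cov_{\mu_a}(f,\partial_iW),\qquad(\log\pi)''=-\E_{\mu_a}\partial_i^2U+\Var_{\mu_a}\partial_iW .
\]
We have $\Var_{\mu_a}\partial_iW\le4K^2$. Hence $\bar f'(a)^2\le CK^2\E_{\mu_a}|\nabla f|^2$ and $|(\log\pi)''|\le L+4K^2$.

If $|(\log\pi)'|\ge1$ throughout $I_k$, then~\eqref{e:hardy} gives $\Var_\pi\bar f\le CK^2\E_\mu|\nabla f|^2$. Otherwise $|(\log\pi)'|\le CK^2L$ throughout $I_k$, which forces $\pi\le CK^2L$. In that case
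\begin{equation}\label{e:pi}
\Var_\pi\bar f\le CK^2L\iint(\bar f(a)-\bar f(b))^2\min\{\pi(a),\pi(b)\}\rd a\rd b .
\end{equation}
For $x=(a,z)$, let $x'=(b,z+(b-a)e)$. Write
\[
\bar f(a)-\bar f(b)=(\bar f(a)-f(x))+(f(x)-f(x'))+(f(x')-\bar f(b)),
\]
square, and integrate against the minimum in~\eqref{e:overlap}. This gives
\[
\frac\omega3(\bar f(a)-\bar f(b))^2\le v(a)+v(b)+\int(f(x)-f(x'))^2\min\{\mu_a(z),\mu_b(z+(b-a)e)\}\rd z .
\]
Insert this in~\eqref{e:pi} and use~\eqref{e:split}. In both cases we obtain
\begin{equation}\label{e:slice}
\Var_\mu f\le e^{CK^{6/5}}L\Big(\E_\mu|\nabla f|^2+\iiint(f(x)-f(x'))^2\min\{\mu(x),\mu(x')\}\rd a\rd b\rd z\Big).
\end{equation}

\emph{Step 4: averaging.} For each $x$ and $k$,
\[
\int\mu^{y,k}(x)\,\Pr(Y\in\mathrm dy,\,X_i\in I_k)=p(x)\mathbf 1_{x_i\in I_k}.
\]
The integral of a minimum is at most the minimum of the integrals. When we insert~\eqref{e:slice} in~\eqref{e:loc}, the gradient term therefore becomes $2\E_p|\nabla f|^2$, and the weight $\min\{\mu(x),\mu(x')\}$ becomes at most $2\min\{p(x),p(x')\}\mathbf 1_{|a-b|\le8}$. Finally, $x'=x+s\theta^{(i)}$ with $s=(b-a)/\theta^{(i)}_i\in[-16,16]$. The second term is thus at most $2\cJ_i(f)$.
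\end{proof}

\subsection{Proof of Theorem~\ref{t:gap}}\label{x:gap}

Let $g$ be bounded and $C^1$, with bounded gradient. If $\sP_i$ moves by at most $4$, the two endpoints of a step share a window and have the same $x_{-i}$. Both have law $p$ in stationarity, so $\cE_{\sP_i}(g)\le2\cV_i(g)$. Under Assumption~\ref{a:conf}, Lemma~\ref{l:line} gives, for steps of any length,
\[
\cE_{\sP_i}(g)\le2\E\Var(g(X)\mid X_{-i})\le16\E_p(\partial_ig)^2+18\cV_i(g).
\]
In either case, averaging Proposition~\ref{p:axis} over $i$ gives
\begin{equation}\label{e:smooth}
\gap(\sP_\star)\Var_pg\le e^{CK^{6/5}}L\big(\E_p|\nabla g|^2+\cE_\sM(g)\big).
\end{equation}

It remains to replace the gradient by the local move. Let $f$ be bounded and measurable, let $Y\sim\N(X,\eta I_d)$, and put $\tilde f(y)=\E[f(X)\mid Y=y]$. Then $\cE_\sQ(f)=\E\Var(f(X)\mid Y)$. The conditional law of $X$ is $1/(2\eta)$-strongly log-concave, so its covariance is at most $2\eta I_d$. Therefore
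\[
|\nabla\tilde f(y)|^2=\eta^{-2}|\Cov(f(X),X\mid Y=y)|^2\le\frac2\eta\Var(f(X)\mid Y=y).
\]
The function $g=\sQ f$ is the convolution of $\tilde f$ with $\N(0,\eta I_d)$. It is admissible in~\eqref{e:smooth}, and $\E_p|\nabla g|^2\le4Ld\,\cE_\sQ(f)$. Since $0\preceq\sQ\preceq I$ on $L^2(p)$, we also have $\E_p(f-g)^2\le\cE_\sQ(f)$. Hence
\[
\Var_pf\le2\Var_pg+2\cE_\sQ(f),\qquad\cE_\sM(g)\le2\cE_\sM(f)+4\cE_\sQ(f).
\]
Together with~\eqref{e:smooth} and $\gap(\sP_\star)\le2$, this yields $\gap(\sP_\star)\Var_pf\le e^{CK^{6/5}}L^2d\,\cE_{\widehat\sP}(f)$. Bounded functions are dense in $L^2(p)$, so the theorem follows.\qed

\subsection{Proof of Corollary~\ref{c:time}}\label{x:time}

For the analysis, normalize $U=-\log p$. Let $\mu_0$ be the initial law, with mean $m=-\nabla U(0)/L$. Smoothness gives $U(x)\le U(0)+L|x-m|^2/2$, and hence $\log(\mu_0/p)\le U(0)+\frac d2\log(L/2\pi)$. It also gives
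\[
U(0)\le\E_p\big[U(X)-X\tran\nabla U(X)+\tfrac L2|X|^2\big]\le\tfrac d2\log(2\pi)+LM_2 .
\]
Here we used $\E_pX\tran\nabla U(X)=d$ and $\E_pU\le-\E_p\log\gamma$. So $\mu_0\le e^Ap$ with $A=\frac d2\log L+LM_2$. Since $\widehat\sP\succeq-\frac12I$, the total variation error after $n$ steps is at most $e^{A/2}(1-\min\{\gap(\widehat\sP),1/2\})^n$. Theorem~\ref{t:gap} gives the stated number of steps.

The local move is implemented by rejection, as in~\cite{LST,CCSW}. Its potential has Hessian between $\eta^{-1}-L$ and $\eta^{-1}+L$. Gradient descent from $y$ reaches a point with gradient norm at most $\eta^{-1/2}$ in $O(\log(2+|\nabla U(y)|))$ steps. The quadratic lower bound at that point gives an exact rejection sampler, with acceptance probability at least $c$ because $\eta Ld=1/2$. Every iterate has law at most $e^Ap$, so the entropy inequality gives $\E\log(1+|X_n|^2)\le A+\log(1+M_2)$. Also $|\nabla U(0)|\le L\sqrt{M_2}$, since $\E_p\nabla U=0$. The expected cost is therefore polynomial.

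For the last claim we use~\cite[Theorem 2.1]{Wu}. Suppose that $p$ has finite second moments, and that for $j\neq i$ the conditional law of $X_i$ given $X_{-i}$ is $c_{ij}$-Lipschitz in $x_j$ for the $1$-Wasserstein distance. If the matrix $(c_{ij})$, with zero diagonal, has spectral radius $r<1$, then
\[
(1-r)\Var_pf\le\sum_i\E\Var(f(X)\mid X_{-i}).
\]
For a $1$-Lipschitz function $\psi$, we have
\[
\big|\partial_j\E[\psi(X_i)\mid x_{-i}]\big|=\big|\Cov(\psi(X_i),\partial_jW(X)\mid x_{-i})\big|\le v_\star\Gamma_{ij}.
\]
So we may take $c_{ij}=v_\star\Gamma_{ij}$, and $r\le1/2$.\qed

\section{Proofs of the negative results}

\subsection{Proof of Proposition~\ref{p:example}}\label{x:example}

Use the standard basis, and let every $e^{-V_i}$ be the density of $\frac12\N(-\frac14,\sigma^2)+\frac12\N(\frac14,\sigma^2)$. Then
\[
V_i'(t)=\sigma^{-2}\Big(t-\tfrac14\tanh\frac t{4\sigma^2}\Big).
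\]
Let $W(x)=x\tran Jx/2$, where $J$ is block diagonal with $2\times2$ blocks having eigenvectors $(1,\pm1)/\sqrt2$. Choose $J$ with $d$ distinct eigenvalues and $\|J\|\le c/\sqrt d$. For small $\sigma$, the formula for $V_i'$ gives both assumptions and the stated values of $K$, $F$, $L$ and $B_i$.

The Dobrushin condition holds, so the Gibbs sampler in the hidden basis has gap at least $1/(2d)$. The target is a product over blocks. If $W_b$ is the interaction in one block, the product $q=\prod_ie^{-V_i}$ has divergence
\[
\E_qW_b+\log\E_qe^{-W_b}\le\E_q\big[W_b^2e^{|W_b|}\big]\le C\|J\|^2
\]
on that block. Hence $\MF(R_\star)\le C$.

We have $H=(1-h_1)I_d-J$, so relative score PCA rotates each block by $45^\circ$. In the rotated coordinates $(y_1,y_2)$ of a block, all but $e^{-c/\sigma^2}$ of the mass lies within $1/20$ of the four points $(\pm8^{-1/2},0)$ and $(0,\pm8^{-1/2})$. Each of these neighborhoods has mass at least $1/5$. The events $\{|y_1|>1/6\}$ and $\{|y_2|>1/6\}$ thus have probability at least $2/5$ each, and their intersection has probability at most $e^{-c/\sigma^2}$. The block is therefore at total variation distance at least $c$ from every product measure. Pinsker's inequality and summation over blocks give an MFVI error of at least $cd$.

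Changing one rotated coordinate cannot lead from a neighborhood of the first kind to one of the second. Testing the gap with the indicator of $\{|y_1|>1/6\}$ gives the last claim.\qed

\subsection{Proof of Theorem~\ref{t:lower}}\label{x:lower}

Fix smooth functions $\psi,\chi_0:\R\to[0,1]$. Let $\psi$ equal one on $[7/8,9/8]$ and vanish outside $[3/4,5/4]$. Let $\chi_0$ equal one on $[-1,1]$ and vanish outside $[-2,2]$. Let $a,c_0$ be small absolute constants, and set $k=c_0K$ and $r=2\sqrt{d/k}\ge2$. For a unit vector $u$, write $x=tu+z$ with $z\perp u$, and define
\[
U_u(x)=\frac k2|x|^2-\chi_0(|z|/r)\,b(t),\qquad b(t)=k\Big(at-\frac{a^2}2\Big)\psi(t/a).
\]
Then $0\le b\le ka^2$, $|b'|\le Cka$ and $|b''|\le Ck$. So $\|\nabla^2U_u\|\le Ck\le K$. Assumption~\ref{a:model} holds in any orthonormal basis with $u_1=u$, taking $V_i=0$ and $W=U_u$. For small $a$, we have $|b'|\le k/4$, and the second derivative of $U_u$ in directions orthogonal to $u$ is at least $k/2$. Assumption~\ref{a:conf} follows for $k\ge2$.

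Let $\nu=\N(0,I_d/k)$ and $\nu'=\N(au,I_d/k)$. The function $\nu e^{\chi_0b}$ lies between $\nu$ and $\nu+\nu'$. Hence $\nu/2\le p\le\nu+\nu'$, and $M_2\le d$ for large $k$. Likewise, the $z$-marginal of $p$ is at most twice that of $\nu$, and $p(t\mid z)\ge\nu(t)/2$.

To bound the Gibbs gap, work in the hidden basis and put $\cE_j=\E_p\Var_p(f\mid x_{-j})$. Decompose
\[
f-\E_\nu f=(f-\E_p[f\mid z])+(\E_p[f\mid z]-\E_\nu[f\mid z])+(\E_\nu[f\mid z]-\E_\nu f).
\]
The three terms have second moments under $p$ at most $\cE_1$, $2\cE_1$ and $2\Var_\nu f$. By the Efron--Stein inequality and $\nu\le2p$, we have $\Var_\nu f\le2\sum_j\cE_j$. Thus $\gap(\sP_{\rm Gibbs})\ge c/d$.

Outside the closed set $A_u=\{|z|\le2r,\ 3a/4\le t\le5a/4\}$, the potential equals $k|x|^2/2$. For large $k$,
\[
p(A_u)\ge\tfrac12\,\nu'\big(|z|\le r,\ |t-a|\le a/8\big)\ge1/3 .
\]
Now choose $u$ uniformly on the sphere. A point $x\in A_u$ has $|x|\le3r$, and so $u\tran x/|x|\ge a/(4r)$. For fixed $x$, the spherical cap bound gives
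\[
\Pr(x\in A_u)\le e^{-da^2/(32r^2)}=e^{-ka^2/128}.
\]
Run the algorithm on the potential $k|x|^2/2$, and suppose that it makes at most $n$ queries. With probability at least $1-(n+1)e^{-ka^2/128}$, its queries and its output all avoid $A_u$. On this event, the run on $U_u$ with the same random seed is identical. If $n\le e^{cK}$ and $K$ is large, there is therefore a $u$ for which the output on $U_u$ lies in $A_u$ with probability at most $1/12$. The total variation error is at least $1/3-1/12=1/4$.\qed

\end{document}
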